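\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Whitened MIDAS Panel Regressions:\\ Rational Lags Stay Sparse, Sparse Lags Need Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether stationarity can replace the restricted eigenvalue condition along the lags of a mixed-frequency regression. For every nonsingular stationary covariance of $L$ lags, we construct a dictionary with uncorrelated regressors in which every rational lag distribution of order $r$ has $O(r\log L\log(1/\eta))$ nonzero coefficients, up to precision $\eta$. With sub-Gaussian errors and nearly stationary sample covariances, the factor-augmented sparse-group LASSO then has a fast rate under an eigenvalue condition between predictors only. For weights with $s$ nonzero lags, the answer is negative. We construct a stationary Gaussian predictor, with known autocovariances, for which statistical query algorithms making polynomially many queries need an effective sample size above $s^{1.44}$. Best subset selection needs only $s^{1+o(1)}$ observations.
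\end{abstract}

\section{Introduction}
Mixed data sampling (MIDAS) regressions relate a low-frequency outcome to many lags of high-frequency predictors. Fast rates for LASSO-type estimators require sparse coefficients and a restricted eigenvalue bounded away from zero. \citet{bbgs} derive such a rate for factor-augmented panel regressions by assuming both properties for a fixed dictionary of lag weights. Along the lags of a persistent predictor, the two properties compete. The lags are nearly collinear, and whitening them usually destroys sparsity.

This paper studies whether stationarity is enough to obtain both properties. The answer depends on the structure of the weights. For rational lag distributions it is positive, whatever the spectrum of the predictor: a single dictionary whitens the lags and makes all such distributions approximately sparse (Theorem~\ref{thm:dict}). This gives panel rates that do not involve the conditioning of the lags (Theorem~\ref{thm:oracle}). For weights with a few nonzero lags it is negative. There is a stationary predictor for which every dictionary of polynomial size, and every statistical query algorithm with polynomially many queries, loses a power of the sparsity (Theorem~\ref{thm:lower}).

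Rational lags go back to \citet{jorgenson}. MIDAS weights are discussed in \citet{gsv}, their link to the Kalman filter in \citet{bgw}, and unrestricted lags in \citet{foroni}. \citet{bgs} combine a polynomial dictionary with the sparse-group LASSO (sg-LASSO). Sequences obeying a short recurrence can be estimated at nearly parametric rates from white Gaussian measurements, see \citet{cqxy}, or from direct observations, see \citet{ostrovskii}. These results do not cover ill-conditioned regressors.

\citet{zwj} prove a computational lower bound for estimators with sparse output under worst-case designs. The results closest to Theorem~\ref{thm:lower} are those of \citet{kkmr} and \citet{bdt}, who allow dense output and give evidence that about $s^2$ observations are needed. Their exponent is larger than ours. However, their covariance is nonstationary and must be kept secret, since it reveals the active coordinates. We are not aware of an earlier bound of this kind for the lags of a stationary process. The use of covariance-dependent dictionaries for sparse regression follows \citet{kkmr23}.

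\paragraph*{Notation}
We write $[N]=\{1,\dots,N\}$. The $\ell_q$ norm of $v$ is $|v|_q$, and $|v|_0$ counts its nonzero entries. For $v\in\R^n$, put $\|v\|_n=|v|_2/\sqrt n$ and $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$. If $v$ has blocks $v_1,\dots,v_K$, then $\|v\|_{2,1}=\sum_k|v_k|_2$. The positive semidefinite order is $\preceq$. The projection on the columns of $A$ is $P_A$, and $M_A=I-P_A$. The letters $C$ and $C_0$ denote universal constants.

\section{Whitened MIDAS Panel Regressions}
We observe $N$ units over $T$ low-frequency periods. The predictors form $K$ groups of $d$ high-frequency series, and each series enters with $L$ lags. The case $d=1$ has one group per predictor. Stacking the observations gives
\begin{equation}\label{eq:model}
\mathbf y=\sum_{k=1}^K\mathbf X_kb_k+\mathbf F\gamma+\mathbf A+\mathbf E,
\end{equation}
where $\mathbf X_k\in\R^{NT\times dL}$ holds the lags of group $k$, and $b_k=(b_{k,1},\dots,b_{k,d})$ holds one weight sequence in $\R^L$ for each series. As in \citet{bbgs}, $\mathbf F$ contains latent factors, $\mathbf A$ is an approximation error, and $\mathbf E$ is the noise. Put $\mathbf X=(\mathbf X_1,\dots,\mathbf X_K)$.

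\subsection{MIDAS}
The \emph{order} of a sequence $w=(w_0,\dots,w_{L-1})$ is the smallest $r\ge0$ such that, for some nonzero $(\phi_0,\dots,\phi_r)$,
\begin{equation}\label{eq:rec}
\phi_0w_j+\phi_1w_{j-1}+\dots+\phi_rw_{j-r}=0,\qquad r\le j<L.
\end{equation}
Sequences of small order are the truncated rational lag distributions. Polynomial weights of degree below $r$ have order at most $r$. So do sums of $r$ geometric weights and the weights of a steady-state Kalman filter with $r$ states. A damped or undamped cycle has order at most two. We do not restrict the location, separation, or multiplicity of the characteristic roots.

Call a $dL\times dL$ symmetric matrix \emph{stationary} if its entry for lag $j$ of series $l$ and lag $j'$ of series $l'$ depends only on $(l,l',j-j')$. For $d=1$, this is a Toeplitz matrix.

\begin{theorem}\label{thm:dict}
Let $\Sigma\in\R^{dL\times dL}$ be stationary and positive definite, let $\varsigma_l^2$ be its diagonal entry for series $l$, and let $\eta\in(0,1)$. There is a square matrix $W$, depending only on $\Sigma$ and $\eta$, such that $W^\top\Sigma W=I$ and the following holds. For every $b=(b_1,\dots,b_d)$ whose $d$ orders sum to at most $r$, some $\delta$ satisfies
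\[
|\delta|_0\le C_0\,dr\log(eL)\log(e/\eta),\qquad
\|b-W\delta\|_\Sigma\le\eta\sum_{l=1}^d\varsigma_l|b_l|_1 .
\]
The matrix $W$ is computed with one eigendecomposition and a number of Gram--Schmidt steps that is polynomial in $dL$ and $\log(e/\eta)$.
\end{theorem}

Neither bound depends on the condition number of $\Sigma$. The dictionary depends on neither the order nor the roots of the weights. All proofs are in the Appendix.

The construction extends the lag operator to an orthogonal map, as in the classical trigonometric moment problem. It then builds the multiwavelets of \citet{alpert} on the spectrum of this map; see \citet{rsw} for such wavelets under general measures. The partition of frequencies uses the separation of near and far singularities in \citet{gr}. It is also related to the local polynomial method of \citet{psvb}.

\subsection{Factor-Augmented sg-LASSO}
Let $\hat{\mathbf F}$ be any estimate of the factors computed from $\mathbf X$, such as principal components, and let $S_k=\mathbf X_k^\top\mathbf X_k/(NT)$. For each $k$, find a stationary matrix $\hat\Sigma_k$ with
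\begin{equation}\label{eq:sdp}
S_k\preceq\hat\Sigma_k\preceq4S_k .
\end{equation}
This is a semidefinite feasibility problem. Let $W_k$ be the dictionary of Theorem~\ref{thm:dict} for $\hat\Sigma_k$, and put $\mathbf Q=(\mathbf X_1W_1,\dots,\mathbf X_KW_K)$. We apply the estimator of \citet{bbgs} to this design:
\[
(\hat\delta,\hat\gamma)\in\argmin_{v,c}\|\mathbf y-\mathbf Qv-\hat{\mathbf F}c\|_{NT}^2+2\lambda_1|v|_1+2\lambda_2\|v\|_{2,1},\qquad \hat b_k=W_k\hat\delta_k .
\]

\begin{assumption}\label{as:noise}
$\E[e^{v^\top\mathbf E}\mid\mathbf X]\le e^{\sigma^2|v|_2^2/2}$ for some $\sigma>0$ and all $v\in\R^{NT}$.
\end{assumption}

\begin{assumption}\label{as:stat}
For each $k$, some stationary $\Sigma_k\succ0$ satisfies $\frac12\Sigma_k\preceq S_k\preceq\frac32\Sigma_k$.
\end{assumption}

\begin{assumption}\label{as:tune}
At most $m\ge1$ of the vectors $b_k$ are nonzero, and the orders of all sequences $b_{k,l}$ sum to at most $r\ge1$. With $s=C_0dr\log(eL)\log(e/\eta)$ and $\epsilon\in(0,1)$,
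\[
\lambda_1=\frac{\rho}{\sqrt s},\qquad\lambda_2=\frac{\rho}{\sqrt m},\qquad
\rho^2=32\sigma^2\,\frac{s\log(10dL)+m\log(K/\epsilon)}{NT}.
\]
\end{assumption}

\begin{assumption}\label{as:re}
There is $\kappa>0$ such that $\|M_{\hat{\mathbf F}}\mathbf Xv\|_{NT}^2\ge\kappa^2\sum_k\|\mathbf X_kv_k\|_{NT}^2$ whenever $(\sum_k\|\mathbf X_kv_k\|_{NT})^2\le400m\sum_k\|\mathbf X_kv_k\|_{NT}^2$.
\end{assumption}

Assumption~\ref{as:noise} allows the errors to be dependent across units and periods, but it requires strictly exogenous predictors. Assumption~\ref{as:stat} makes \eqref{eq:sdp} strictly feasible, with solution $\frac74\Sigma_k$. Assumption~\ref{as:tune} uses $\sigma$ and upper bounds on the complexity of the model. Assumption~\ref{as:re} involves only the angles between the column spaces of the matrices $\mathbf X_k$ and $\hat{\mathbf F}$. It places no limit on collinearity within a group, and it holds with $\kappa=1$ when there is one group and no factor.

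Put $\mathsf B=\sum_{k,l}\varsigma_{k,l}|b_{k,l}|_1$, where $\varsigma_{k,l}^2$ is the diagonal entry of $\Sigma_k$ for series $l$.

\begin{theorem}\label{thm:oracle}
Under Assumptions~\ref{as:noise}--\ref{as:re}, with probability at least $1-\epsilon$ given $\mathbf X$,
\[
\|\mathbf X\hat b+\hat{\mathbf F}\hat\gamma-\mathbf Xb-\mathbf F\gamma\|_{NT}
\le\frac{8\rho}{\kappa}+5\eta\mathsf B+2\|\mathbf A\|_{NT}+2\|M_{\hat{\mathbf F}}\mathbf F\gamma\|_{NT}+\|P_{\hat{\mathbf F}}\mathbf E\|_{NT}.
\]
\end{theorem}

The last two terms measure the cost of estimating the factors. \citet{bbgs} bound them for pervasive factors. We next verify the design assumptions for Gaussian panels without a factor term and bound the out-of-sample error.

\begin{assumption}\label{as:gauss}
The high-frequency predictors of the $N$ units are independent copies of a centered stationary Gaussian process. The covariance $\Sigma$ of a row of $\mathbf X$ has diagonal blocks $\Sigma_k\succ0$ and satisfies $\Sigma\succeq\kappa_0^2\,\mathrm{diag}(\Sigma_1,\dots,\Sigma_K)$ for some $\kappa_0>0$.
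\end{assumption}

The last inequality holds if the spectral density matrix satisfies it at every frequency. The spectrum of each group is unknown and otherwise arbitrary. No mixing condition is imposed.

\begin{corollary}\label{cor:rate}
Suppose that Assumptions~\ref{as:noise}, \ref{as:tune}, and \ref{as:gauss} hold, that $\mathbf F\gamma=\mathbf A=0$, and that no factors are fitted. Let $\eta=1/(NT)$, and suppose that $\mathsf B\le\sigma\sqrt{NT}$ and $N\ge C\kappa_0^{-2}m\{dL+\log(K/\epsilon)\}$. Then with probability at least $1-2\epsilon$,
\[
\|\hat b-b\|_\Sigma^2\le\frac{C\sigma^2}{\kappa_0^2}\cdot\frac{dr\log^2(edL)\log(NT)+m\log(K/\epsilon)}{NT}.
\]
\end{corollary}

\begin{remark}
Sequences of order at most $r\le L$ include an $r$-dimensional subspace. For bounded $d$ and $1/\kappa_0$, the rate is therefore optimal up to logarithmic factors. The group LASSO on unrestricted lags has $mdL$ in place of the first term. A short fixed dictionary does not help. The discrete cosine basis consists of sequences of order at most two, so for a white-noise predictor any $L'$ weight functions leave a relative squared error of at least $1-L'/L$ on one of them.
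\end{remark}

\subsection{Sparse Lags}
We now turn to weights with $s$ nonzero lags in unknown positions. It is enough to consider one predictor, no factors, and independent draws from
\begin{equation}\label{eq:simple}
y=b^\top x+\varepsilon,\qquad x\sim N(0,\Sigma),\qquad\varepsilon\sim N(0,1),
\end{equation}
where $\varepsilon$ is independent of $x$ and $\Sigma$ is a known $L\times L$ Toeplitz matrix. We normalize $\|b\|_\Sigma=1$. A function $g$ is \emph{accurate} for $b$ if $\E(g(x)-b^\top x)^2\le1/2$. Best subset selection finds an accurate function from $O(s\log L)$ observations for every $\Sigma$; see the discussion in \citet{kkmr}.

We use the statistical query model of \citet{fgrvx}. An algorithm adaptively submits functions $\psi(x,y)\in[0,1]$. For a query with mean $p$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. This is the precision of an average of $n$ observations, so $n$ is the effective sample size.

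\begin{theorem}\label{thm:lower}
Fix $0<\alpha<\log_2e=1.442\ldots$. There is $c>0$ such that the following holds for every sufficiently large power of two $s$. There are an integer $L$ with $\log L=s^{o(1)}$ and $s=L^{o(1)}$, a Toeplitz matrix $\Sigma\succ0$, and a set $\mathcal B$ of vectors with $|b|_0\le s$, $|b|_1\le s$, and $\|b\|_\Sigma=1$. With $H=L^{c\log\log L/\log\log\log L}$, they have two properties.
\begin{itemize}
\item[(i)] For any collection of at most $H$ functions with $\E g_j(x)^2\le1$, there is $b\in\mathcal B$ such that every accurate combination $\sum_j\delta_jg_j$ has $|\delta|_1^2\ge s^\alpha$. If the $g_j$ are orthonormal, then also $|\delta|_0\ge s^\alpha/3$.
\item[(ii)] For any randomized algorithm making at most $H$ queries, there are $b\in\mathcal B$ and a $\mathrm{VSTAT}(s^\alpha)$ oracle for \eqref{eq:simple} such that the output is accurate with probability at most $1/H$.
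\end{itemize}
\end{theorem}

The dictionary and the algorithm may depend on $\Sigma$ in any way. The output need not be sparse or linear. By the Yule--Walker equations, $\Sigma$ is the covariance of $L$ consecutive values of a causal Gaussian autoregression. Part (i) shows that Theorem~\ref{thm:dict} becomes false if the order is replaced by the number of nonzero lags.

\begin{remark}
The loss comes from the spectrum of the predictor. If $\Sigma=I$, the query $\one\{x_jy>0\}$ has mean $1/2+\arcsin(b_j/\sqrt2)/\pi$, so $L$ queries determine each coefficient within $O(n^{-1/2})$. Keeping the $s$ largest estimates is then accurate with $n=O(s)$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} uses no complexity conjecture, but it does not cover algorithms outside the statistical query model. We do not know whether its exponent is sharp, or whether some polynomial in $s\log L$ suffices for every stationary predictor. The constants in both directions are large. In particular, the sparsity bound in Theorem~\ref{thm:dict} is informative only for long lag windows.
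\end{remark}

\newpage
\appendix
\begin{center}\Large\bfseries APPENDIX\end{center}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{\thesection.\arabic{theorem}}

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:dict}}
A dyadic interval is obtained from $[0,\pi]$ by repeated bisection, with each midpoint assigned to the right half. For an integer $D\ge1$, let $\mathcal T$ be the complex span of $\{z^h,z^{L+h}:0\le h<D\}$. For $w\in\R^L$, write $w(z)=\sum_{j<L}w_jz^j$.

\begin{lemma}\label{lem:approx}
Let $w$ have order $r\ge1$. By bisecting only intervals longer than $\pi/L$, one can partition $[0,\pi]$ into at most $800r\log(eL)$ dyadic intervals $I$, each with a function $g_I\in\mathcal T$ such that
\[
\sup_{\omega\in I}|w(e^{i\omega})-g_I(e^{i\omega})|\le50\cdot2^{-D}|w|_1 .
\]
\end{lemma}

\begin{proof}
Let $\phi(z)=\sum_h\phi_hz^h$. By \eqref{eq:rec}, $\phi(z)w(z)=p_0(z)+z^Lp_1(z)$ for polynomials $p_0,p_1$ of degree below $r$. Thus $w(z)=R_0(z)+z^LR_1(z)$ with $R_a=p_a/\phi$. Let $\mathcal Z$ list, with multiplicity, the roots of those of $\phi,p_0,p_1$ that are not identically zero. Then $|\mathcal Z|\le3r$.

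For an interval $I$ with length $|I|$ and midpoint $\omega_I$, put $z_I=e^{i\omega_I}$. Call $I$ \emph{regular} if
\[
\sum_{\zeta\in\mathcal Z}\frac{|I|}{|z_I-\zeta|}\le\frac1{20}.
\]
Starting from $[0,\pi]$, bisect until each interval is regular or has length at most $\pi/L$.

\medskip\noindent\emph{Number of intervals.} Define
\[
\Phi(\omega)=\sum_{\zeta\in\mathcal Z}\frac1{|e^{i\omega}-\zeta|+1/L}.
\]
Let $I$ be a final interval with parent $J$. Since $|J|>\pi/L$, each $\omega\in I$ satisfies $|e^{i\omega}-\zeta|+1/L\le|z_J-\zeta|+|J|$. Put $t_\zeta=|J|/|z_J-\zeta|\in(0,\infty]$. The interval $J$ is not regular, and $t\mapsto t/(1+t)$ is increasing and subadditive. Hence
\[
|J|\Phi(\omega)\ge\sum_\zeta\frac{t_\zeta}{1+t_\zeta}\ge\frac1{21},\qquad\text{so that}\qquad\int_I\Phi\ge\frac1{42}.
\]
Let $\zeta^*$ be a point of the unit circle nearest to $\zeta$, and let $t\in[0,\pi]$ be its angular distance from $e^{i\omega}$. Then $|e^{i\omega}-\zeta|\ge|e^{i\omega}-\zeta^*|/2\ge t/\pi$. This gives $\int_0^\pi\Phi\le6\pi r\log(1+L)$, and the count follows.

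\medskip\noindent\emph{Approximation.} Suppose that a function is analytic and bounded by $M$ on the disk $|z-z_I|\le|I|$. By Cauchy's estimates, its Taylor polynomial of degree $D-1$ has error at most $2^{1-D}M$ on $|z-z_I|\le|I|/2$. The smaller disk contains $e^{i\omega}$ for all $\omega\in I$.

If $|I|\le\pi/L$, apply this to $w(z)$ with $M=(1+\pi/L)^L|w|_1\le e^\pi|w|_1$.

Otherwise $I$ is regular and longer than $\pi/L$. On the larger disk, $(z-\zeta)/(z_I-\zeta)=1+u_\zeta$ with $\sum_\zeta|u_\zeta|\le1/20$. Any product of distinct factors $(1+u_\zeta)^{\pm1}$ is within $(1-1/20)^{-1}-1=1/19$ of one. Therefore
\[
|R_a(z)-R_a(z_I)|\le|R_a(z_I)|/19,\qquad a=0,1.
\]
Put $A=|R_0(z_I)|+|R_1(z_I)|$. The interval contains two frequencies at which $e^{iL\omega}$ takes opposite values $u$ and $-u$. Evaluating $w$ at them gives
\[
|R_0(z_I)\pm uR_1(z_I)|\le|w|_1+A/19 .
\]
Hence $A\le2|w|_1+2A/19$, so $A\le\frac{38}{17}|w|_1$. The suprema of $|R_0|$ and $|R_1|$ on the disk thus sum to at most $3|w|_1$. Replacing $R_0$ and $R_1$ by their Taylor polynomials gives $g_I$.
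\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dict}]
Give $\R^{dL}$ and $\mathbb C^{dL}$ the inner product defined by $\Sigma$. Let $e_{l,j}$ be the coordinate vector for lag $j$ of series $l$. By stationarity, the map $e_{l,j}\mapsto e_{l,j+1}$, $j\le L-2$, is an isometry between two subspaces of codimension $d$. Extend it to a real orthogonal map $U$ of the whole space. Then every $b$ can be written as
\[
b=\sum_{l=1}^db_l(U)e_{l,0}.
\]

Let $\Pi_\omega$ be the projection on the eigenspace of $U$ for $e^{i\omega}$. For $I\subset[0,\pi]$, put $G_I=\sum_{\omega\in I}c_\omega\Pi_\omega$, where $c_0=c_\pi=1$ and $c_\omega=2$ otherwise. Since $U$ is real, $\re G_{[0,\pi]}v=v$ for every real $v$. Take $D=\lceil\log_2(100/\eta)\rceil$ and define
\[
\mathcal V_I=\Big\{\re\sum_{l=1}^dG_I\,g_l(U)e_{l,0}:\ g_1,\dots,g_d\in\mathcal T\Big\}.
\]
This real space has dimension at most $4dD$. It lies in the sum of the eigenspaces with frequencies in $I\cup(-I)$, so disjoint intervals give orthogonal spaces. If $I$ has halves $I'$ and $I''$, then $\mathcal V_I\subset\mathcal V_{I'}\oplus\mathcal V_{I''}$. Let $\mathcal W_I$ be the orthogonal complement of $\mathcal V_I$ in this sum. Its dimension is at most $8dD$.

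By induction on the bisections, every dyadic partition $\mathcal P$ satisfies
\begin{equation}\label{eq:tree}
\bigoplus_{I\in\mathcal P}\mathcal V_I=\mathcal V_{[0,\pi]}\oplus\bigoplus_{I\text{ bisected}}\mathcal W_I,
\end{equation}
where both sums are orthogonal. Take orthonormal bases of $\mathcal V_{[0,\pi]}$ and of all $\mathcal W_I$ with $|I|>\pi/L$. There are fewer than $2L$ such intervals. Complete these vectors to an orthonormal basis of $\R^{dL}$, and let $W$ have this basis as its columns. Then $W^\top\Sigma W=I$.

Apply Lemma~\ref{lem:approx} to a sequence $b_l$ of order $r_l\ge1$, and put
\[
v_l=\re\sum_{I\in\mathcal P}G_Ig_I(U)e_{l,0}.
\]
By \eqref{eq:tree}, $v_l$ is a combination of at most $8dD|\mathcal P|\le6400\,dDr_l\log(eL)$ columns of $W$. Moreover,
\[
\|b_l(U)e_{l,0}-v_l\|_\Sigma
\le\Big\|\sum_{I\in\mathcal P}G_I(b_l-g_I)(U)e_{l,0}\Big\|_\Sigma
\le100\cdot2^{-D}|b_l|_1\varsigma_l\le\eta\varsigma_l|b_l|_1 .
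\]
Sequences of order zero vanish. Summing over $l$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}
Write $n=NT$, $\tilde{\mathbf Q}=M_{\hat{\mathbf F}}\mathbf Q$, and $\Omega(v)=\lambda_1|v|_1+\lambda_2\|v\|_{2,1}$. By \eqref{eq:sdp},
\begin{equation}\label{eq:iso}
|v_k|_2/2\le\|\mathbf X_kW_kv_k\|_n\le|v_k|_2 .
\end{equation}

\begin{lemma}\label{lem:score}
With probability at least $1-\epsilon$ given $\mathbf X$, we have $|\mathbf E^\top\tilde{\mathbf Q}v|/n\le\Omega(v)/2$ for all $v$.
\end{lemma}

\begin{proof}
Put $\xi=\tilde{\mathbf Q}^\top\mathbf E/n$. Fix a group $k$ and a nonempty set $J\subset[dL]$. Assumption~\ref{as:noise}, \eqref{eq:iso}, and a $1/2$-net of the unit sphere give
\[
\Pr(|\xi_{k,J}|_2>t\mid\mathbf X)\le5^{|J|}e^{-nt^2/(8\sigma^2)}.
\]
For $t^2=(|J|\lambda_1^2+\lambda_2^2)/4$, this is at most $(2dL)^{-|J|}\epsilon/K$. The sum over $k$ and $J$ is at most $\epsilon$. Outside these events, the choice $J=\{j:|\xi_{k,j}|>\lambda_1/2\}$ gives
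\[
\sum_j(|\xi_{k,j}|-\lambda_1/2)_+^2\le|\xi_{k,J}|_2^2-|J|\lambda_1^2/4\le\lambda_2^2/4 .
\]
Each $\xi_k$ is therefore the sum of a vector with entries bounded by $\lambda_1/2$ and a vector with Euclidean norm at most $\lambda_2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\delta_k$ be given by Theorem~\ref{thm:dict}, with $\delta_k=0$ when $b_k=0$. Then $\delta$ has at most $s$ nonzero entries in at most $m$ groups. Put $\mathbf A'=\mathbf Xb-\mathbf Q\delta$. Since $S_k\preceq\hat\Sigma_k\preceq6\Sigma_k$,
\begin{equation}\label{eq:bias}
\|\mathbf A'\|_n\le\sum_k\|b_k-W_k\delta_k\|_{\hat\Sigma_k}\le\sqrt6\,\eta\mathsf B .
\end{equation}

Let $\Delta=\hat\delta-\delta$ and $a=\|M_{\hat{\mathbf F}}(\mathbf F\gamma+\mathbf A+\mathbf A')\|_n$. The triangle and Cauchy--Schwarz inequalities give $\Omega(\delta)-\Omega(\hat\delta)\le4\rho|\Delta|_2-\Omega(\Delta)$. After minimizing over $c$, the first-order condition and Lemma~\ref{lem:score} yield
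\[
\|\tilde{\mathbf Q}\Delta\|_n^2+\Omega(\Delta)/2\le a\|\tilde{\mathbf Q}\Delta\|_n+4\rho|\Delta|_2 .
\]
We split into two cases, following \citet{bbgs}. If $\Omega(\Delta)\le10\rho|\Delta|_2$, then $\|\Delta\|_{2,1}\le10\sqrt m|\Delta|_2$. By \eqref{eq:iso}, Assumption~\ref{as:re} applies to $(W_k\Delta_k)_k$ and gives $|\Delta|_2\le2\|\tilde{\mathbf Q}\Delta\|_n/\kappa$. Otherwise $4\rho|\Delta|_2\le0.4\,\Omega(\Delta)$. In both cases, with $a_*=a+8\rho/\kappa$,
\[
\|\tilde{\mathbf Q}\Delta\|_n^2+\Omega(\Delta)/10\le a_*\|\tilde{\mathbf Q}\Delta\|_n .
\]
It follows that
\begin{equation}\label{eq:two}
\|\tilde{\mathbf Q}\Delta\|_n\le a_*,\qquad\Omega(\Delta)\le2.5\,a_*^2 .
\end{equation}
The theorem follows from \eqref{eq:bias}, \eqref{eq:two}, and the identity
\[
\mathbf X\hat b+\hat{\mathbf F}\hat\gamma-\mathbf Xb-\mathbf F\gamma
=\tilde{\mathbf Q}\Delta-M_{\hat{\mathbf F}}(\mathbf F\gamma+\mathbf A')+P_{\hat{\mathbf F}}(\mathbf A+\mathbf E).\qedhere
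\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}
\begin{proof}
Put $S=\mathbf X^\top\mathbf X/n$ and $\ell=1+\lceil4800m/\kappa_0^2\rceil$, and note that $\kappa_0\le1$. Fix $v$ with $\|v\|_\Sigma=1$. Then $\|v\|_S^2$ is an average of $N$ independent variables, one for each unit. Each is a time average of squared standard normals. By the triangle inequality, it has bounded sub-exponential norm, whatever the serial dependence. Apply Bernstein's inequality on a $1/4$-net for each set of $\ell$ groups. With probability at least $1-2K^\ell9^{\ell dL}e^{-N/C}\ge1-\epsilon$,
\begin{equation}\label{eq:conc}
\tfrac12\|v\|_\Sigma^2\le\|v\|_S^2\le\tfrac32\|v\|_\Sigma^2
\end{equation}
for all $v$ supported on at most $\ell$ groups. This gives Assumption~\ref{as:stat}.

We extend the lower bound by the sampling argument of \citet{oliveira}. For $v\ne0$, put $t=\sum_k\|v_k\|_{S_k}$. Choose $k$ with probability $\|v_k\|_{S_k}/t$, and let $Y$ equal $tv_k/\|v_k\|_{S_k}$ on group $k$ and zero elsewhere. Let $\bar Y$ be the average of $\ell$ independent copies of $Y$. By \eqref{eq:conc},
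\[
0\le\E\,\bar Y^\top(S-\Sigma/2)\bar Y\le(1-1/\ell)\,v^\top(S-\Sigma/2)v+t^2/\ell .
\]
Hence, for all $v$,
\begin{equation}\label{eq:transfer}
\|v\|_S^2\ge\tfrac12\|v\|_\Sigma^2-\frac1{\ell-1}\Big(\sum_k\|v_k\|_{S_k}\Big)^2 .
\end{equation}
Since $\|v\|_\Sigma^2\ge\frac23\kappa_0^2\sum_k\|v_k\|_{S_k}^2$, Assumption~\ref{as:re} holds with $\kappa=\kappa_0/2$.

We have $\eta\mathsf B\le\rho$, so \eqref{eq:two} holds with $a_*\le C\rho/\kappa_0$. For $v=(W_k\Delta_k)_k$, it gives
\[
\|v\|_S\le C\rho/\kappa_0,\qquad\sum_k\|v_k\|_{S_k}\le\|\Delta\|_{2,1}\le C\sqrt m\,\rho/\kappa_0^2 .
\]
Then \eqref{eq:transfer} gives $\|v\|_\Sigma\le C\rho/\kappa_0$. Finally, $\Sigma_k\preceq2\hat\Sigma_k$ and \eqref{eq:bias} give $\|\hat b-b-v\|_\Sigma\le\sqrt{12}\,\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We construct superpolynomially many sparse lag polynomials that produce nearly uncorrelated signals. Each polynomial tests whether $k$ random points receive $k$ different colors. As in Glynn's formula for the permanent \citep{glynn}, this takes $2^k$ terms. The tested event has probability about $e^{-k}$, which is the source of the exponent $\log_2e$.

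In this subsection $s=2^k$ with $k$ large, and
\[
V=k^2,\qquad B=2\lceil5\log k\rceil,\qquad\beta=\frac1{B-1},\qquad L=B^{V+1}.
\]
Then $\log L\sim k^2\log\log k$, so $\log L=s^{o(1)}$ and $s=L^{o(1)}$. Let $I_1,\dots,I_k$ be independent uniform draws from $[V]$, and define
\[
\omega=\pi\sum_{t=1}^kB^{-I_t},\qquad(\Sigma_0)_{jj'}=\E\cos\{(j-j')\omega\},\qquad\Sigma=\Sigma_0+e^{-2k}I .
\]
For real $w$ and $w'$, we have $w^\top\Sigma_0w'=\re\E[w(e^{i\omega})\overline{w'(e^{i\omega})}]$. In particular, $\Sigma$ is Toeplitz and positive definite.

For a coloring $\chi:[V]\to[k]$, define
\[
w_\chi(z)=\prod_{a=1}^k\frac{1-z^{j_a}}2,\qquad j_a=\sum_{v:\chi(v)=a}B^v .
\]
This polynomial has degree below $L$, at most $s$ terms, and $|w_\chi|_1\le1$. Since $B$ is even,
\[
B^v\omega\equiv\pi\big(\#\{t:I_t=v\}+\epsilon_v\big)\pmod{2\pi},\qquad\epsilon_v=\sum_{t:I_t>v}B^{v-I_t}.
\]
Let $n_a$ count the draws with color $a$, and put $u_a=\sum_{v:\chi(v)=a}\epsilon_v\ge0$. Then
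\begin{equation}\label{eq:sine}
|w_\chi(e^{i\omega})|=\prod_{a=1}^k\Big|\sin\frac{\pi(n_a+u_a)}2\Big|,\qquad\sum_au_a\le\beta k .
\end{equation}

Put $v_0=\frac18e^{-(1+2\beta)k}$. Call $\chi$ \emph{good} if $\|w_\chi\|_{\Sigma_0}^2\ge v_0$ and every color is used at most $8k$ times.

\begin{lemma}\label{lem:good}
For large $k$, a uniformly random coloring is good with probability at least $v_0/2$.
\end{lemma}

\begin{proof}
The draws are distinct with probability at least $1/2$. Fix distinct draws, so that $\epsilon_v\le\beta$ for all $v$. They receive different colors with probability $k!/k^k\ge e^{-k}$. Condition on such colors. The other points are still colored independently. Their contribution $u_a'$ to $u_a$ satisfies
\[
\E e^{u_a'/\beta}\le\prod_v\Big(1+\frac{(e-1)\epsilon_v}{\beta k}\Big)\le6 .
\]
Since $1/\beta\ge8\log k$, we get $\Pr(\max_au_a'>1/4)\le6/k\le1/2$. Outside this event, $n_a=1$ and $u_a\le1/4+\beta\le1/2$ for all $a$. Now $\cos(\pi u/2)\ge e^{-u}$ on $[0,1/2]$, so \eqref{eq:sine} gives $|w_\chi(e^{i\omega})|^2\ge e^{-2\beta k}$.

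Thus $\E_\chi\|w_\chi\|_{\Sigma_0}^2\ge2v_0$. This squared norm is at most one, so it is at least $v_0$ with probability at least $v_0$. The probability that some color is used more than $8k$ times is at most $k(e/8)^{8k}\le v_0/2$.
\end{proof}

Fix $\theta\in(0,1/4)$. For two colorings, let $\mu$ be the distribution of $(\chi(I_1),\chi'(I_1))$ on the cells of the square $[k]^2$. Call the colorings \emph{separated} if every set of at most $k$ cells has $\mu$-mass at most $\theta$.

\begin{lemma}\label{lem:overlap}
There is a function $\varphi$, with $\varphi(\theta)\to0$ as $\theta\to0$, such that for fixed $\theta$ and large $k$, any two separated good colorings satisfy
\[
|w_\chi^\top\Sigma w_{\chi'}|\le e^{-(2-\varphi(\theta))k}.
\]
\end{lemma}

\begin{proof}
Suppose that the draws miss $h>\theta k$ colors of $\chi$. By \eqref{eq:sine} and the arithmetic--geometric mean inequality,
\[
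|w_\chi(e^{i\omega})|\le\prod_{a:n_a=0}\frac{\pi u_a}2\le\Big(\frac{\pi\beta k}{2h}\Big)^h\le(2\beta/\theta)^{\theta k}\le e^{-2k}
\]
for large $k$, since $\beta\to0$. The same holds for $\chi'$.

In the remaining case, at most $\theta k$ draws repeat an earlier color under each coloring. Then some $\ell=\lceil(1-2\theta)k\rceil$ draws have distinct colors under both. Let $\mathcal E$ be the event that $\ell$ independent cells $Z_1,\dots,Z_\ell$ with law $\mu$ lie in distinct rows and distinct columns. Including the term $e^{-2k}I$ in $\Sigma$, we obtain
\begin{equation}\label{eq:split}
|w_\chi^\top\Sigma w_{\chi'}|\le2e^{-2k}+\binom k\ell\Pr(\mathcal E).
\end{equation}

We bound $\Pr(\mathcal E)$ by the random-order entropy argument of \citet{radha}. Assume that it is positive, and let $\nu$ be the law of $(Z_1,\dots,Z_\ell)$ given $\mathcal E$. Let $\mathcal U_t$ be the set of cells that share no row or column with $Z_1,\dots,Z_t$. Under $\nu$, the conditional law of $Z_{t+1}$ is supported on $\mathcal U_t$. Its relative entropy with respect to $\mu$ is therefore at least $-\log\mu(\mathcal U_t)$. The chain rule and Jensen's inequality give
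\[
-\log\Pr(\mathcal E)=\mathrm{KL}(\nu\,\|\,\mu^{\otimes\ell})\ge-\sum_{t=0}^{\ell-1}\log\E_\nu\,\mu(\mathcal U_t).
\]

Condition on the set $\{Z_1,\dots,Z_\ell\}$. Its elements then appear in uniformly random order, and there are three kinds of cells.
\begin{itemize}
\item The drawn cells have total mass at most $\theta$, by separation.
\item At most $2\theta k$ rows and $2\theta k$ columns contain no drawn cell. Each has mass at most $8/k$, because the colorings are good. Their total mass is at most $32\theta$.
\item Any other cell shares its row with one drawn cell and its column with another. It lies in $\mathcal U_t$ only if both appear after time $t$, which has probability at most $(1-t/\ell)^2$.
\end{itemize}
Hence $\E_\nu\mu(\mathcal U_t)\le(1-t/\ell)^2+33\theta$. We now use $\ell!\le e\ell(\ell/e)^\ell$ and $\prod_{j\ge1}(1+x^2/j^2)=\sinh(\pi x)/(\pi x)\le e^{\pi x}$ to get
\[
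\Pr(\mathcal E)\le\prod_{j=1}^\ell\Big(\frac{j^2}{\ell^2}+33\theta\Big)\le(e\ell)^2\exp\big(-2\ell+\pi\ell\sqrt{33\theta}\big).
\]
Substituting this bound and $\binom k\ell\le(e/2\theta)^{2\theta k}$ in \eqref{eq:split} proves the lemma.
\end{proof}

The remaining steps use the correlation argument of \citet{szorenyi} and \citet{fgrvx}.

\begin{lemma}\label{lem:count}
Let unit vectors $f_j$ in a Hilbert space satisfy $|\langle f_j,f_{j'}\rangle|\le\tau$ for $j\ne j'$. For any $g$, fewer than $1/\tau$ of them satisfy $|\langle g,f_j\rangle|>\sqrt{2\tau}\|g\|$.
\end{lemma}

\begin{proof}
Suppose that $h\ge1$ of them do. Add them with the signs of $\langle g,f_j\rangle$. The Cauchy--Schwarz inequality gives $2\tau h^2<h+\tau h^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\alpha'\in(\alpha,\log_2e)$, and then choose $\theta$ with $1-\varphi(\theta)>\alpha'\log2$. Put $\tau=s^{-\alpha'}$.

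For two independent uniform colorings, the $V$ points fall independently in a given set of $k$ cells, each with probability $1/k$. The colorings therefore fail to be separated with probability at most $k^{2k}2^Vk^{-\theta V}$. If both are conditioned to be good, Lemma~\ref{lem:good} bounds this probability by
\[
4v_0^{-2}k^{2k}2^Vk^{-\theta V}\le k^{-\theta V/2}
\]
for large $k$. By a union bound, there exist $\lfloor k^{\theta V/4}\rfloor$ good colorings that are pairwise separated.

Let $\mathcal B$ consist of the corresponding vectors $b=w_\chi/\|w_\chi\|_\Sigma$. Each has $|b|_0\le s$ and $|b|_1\le v_0^{-1/2}\le s$. By Lemma~\ref{lem:overlap}, vectors from different colorings satisfy
\[
|b^\top\Sigma b'|\le e^{-(2-\varphi(\theta))k}/v_0\le\tau .
\]
Take $c=\theta/20$. Then $\log H\sim(\theta/10)k^2\log k$, so $|\mathcal B|\ge2H^2/\tau$ for large $k$. We also note that a function $g$ that is accurate for $b$ satisfies
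\begin{equation}\label{eq:acc}
\E[g(x)\,b^\top x]\ge1-1/\sqrt2>1/4,\qquad\E g(x)^2\le(1+1/\sqrt2)^2<3 .
\end{equation}

\medskip\noindent\emph{Proof of (i).} By Lemma~\ref{lem:count} and $|\mathcal B|>H/\tau$, some $b\in\mathcal B$ has $|\E[g_j(x)b^\top x]|\le\sqrt{2\tau}$ for all $j$. By \eqref{eq:acc}, an accurate combination has $|\delta|_1^2\ge1/(32\tau)\ge s^\alpha$. In the orthonormal case, $|\delta|_1^2\le|\delta|_0|\delta|_2^2\le3|\delta|_0$.

\medskip\noindent\emph{Proof of (ii).} Let $\mathbb P_b$ be the law in \eqref{eq:simple}. Let $\mathbb P_0$ be the law under which $x\sim N(0,\Sigma)$ and $y\sim N(0,2)$ are independent. With $\mathrm h_j$ denoting the orthonormal Hermite polynomials, Mehler's formula gives
\[
f_b:=\frac{d\mathbb P_b}{d\mathbb P_0}-1=\sum_{j\ge1}2^{-j/2}\,\mathrm h_j(b^\top x)\,\mathrm h_j(y/\sqrt2),\qquad
\E_0f_bf_{b'}=\sum_{j\ge1}\Big(\frac{b^\top\Sigma b'}2\Big)^j .
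\]
The $f_b$ are thus unit vectors in $L^2(\mathbb P_0)$ whose inner products are at most $\tau$ in absolute value.

Consider a query with mean $p_b$ under $\mathbb P_b$ and mean $p_0$ under $\mathbb P_0$. By Lemma~\ref{lem:count}, all but at most $1/\tau$ of the vectors $b$ satisfy
\[
(p_b-p_0)^2\le2\tau p_0(1-p_0)\le2\tau\{p_b(1-p_b)+|p_b-p_0|\}.
\]
For these vectors, $|p_b-p_0|\le\max\{4\tau,\sqrt{4\tau p_b(1-p_b)}\}$. Since $s^\alpha\le1/(4\tau)$, the number $p_0$ is a valid answer of $\mathrm{VSTAT}(s^\alpha)$.

Let the oracle return $p_0$ whenever it is valid, and $p_b$ otherwise. Fix the random seed of the algorithm, and run it with the answers $p_0$. For all but at most $H/\tau$ of the vectors $b$, the actual run coincides with this one. By \eqref{eq:acc} and Lemma~\ref{lem:count}, its output is accurate for fewer than $1/\tau$ vectors. Averaging over the seed and over $b\in\mathcal B$, the probability of an accurate output is at most $(H+1)/(\tau|\mathcal B|)\le1/H$.
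\end{proof}

\end{document}
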